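# Computing the Attributes for Decision-Tree Invariants of Vector Addition Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergent ICE learner of Garg, Neider, Madhusudan and Roth finds an inductive invariant whenever one can be written as a decision tree over the attributes it is given. We ask whether this condition can be checked, and which attributes make it true. We answer both questions for vector addition systems with states (Petri nets) with semilinear initial and bad sets.

From such a program we compute a finite set of linear attributes that is as good as all polynomial ones together. If some tree whose tests are polynomial inequalities, or even o-minimal sets, is an inductive invariant, then so is a tree over the computed attributes. Hence it is decidable whether the program has an invariant that is a finite union of polyhedra, and we show that this problem is Ackermann-complete. Adding congruences modulo one computed number gives every safe program an invariant of at most Ackermannian size. Finally, it is Ackermann-complete to decide whether the learner converges with a given set of linear attributes that includes the counters.

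**Keywords** Invariant synthesis, decision trees, ICE learning, vector addition systems

## 1. Introduction

Garg et al. [10] learn inductive invariants as decision trees. The user fixes numerical attributes, by default the octagonal terms $\pm x\pm y$. The learner chooses the thresholds and the shape of the tree from positive, negative and implication counterexamples. Its convergent version bounds the thresholds by a number $m$, which it raises whenever the sample rules out all trees within the bound. It succeeds with every honest teacher, provided that the attributes can express an invariant [10, Theorem 2].

**The Question:** Suppose that the program is safe and $m$ keeps growing. The user can wait, add linear attributes, add non-linear ones (as is done by hand for three benchmarks in [10]), or add Boolean attributes such as parities. *Can one tell from the program which of these will work?*

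**Counter Programs:** For general programs, questions of this kind are undecidable [9, 22, 25]. We study programs that add constants to nonnegative counters and have no zero tests, that is, vector addition systems with states. Their reachable sets can be far from linear: three counters suffice to produce a set bounded by an exponential curve [13]. One might therefore expect polynomial or exponential attributes to prove more of these programs safe than linear ones do. They do not.

Our first contribution is an algorithm that computes linear attributes $A^*$ and a threshold bound $m^*$ for a given counter program (Theorem 1). If any tree with polynomial or o-minimal tests is an invariant, then so is a tree over $A^*$ with thresholds within $m^*$. Thus the existence of such an invariant is decidable, although no bound on the number or degree of the tests is given.

Our second contribution determines what congruences add. The same algorithm computes a modulus $N^*$. For every $N$, congruences modulo $N$ help exactly as much as congruences modulo $\gcd(N,N^*)$. With $A^*$, $m^*$ and congruences modulo $N^*$, every safe counter program has an invariant. This invariant has at most Ackermannian size, and primitive recursive size for a fixed number of counters.

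Our third contribution decides whether waiting will work. For a given set of linear attributes that includes the counters, we decide whether some threshold bound suffices (Theorem 2). Both decision problems are Ackermann-complete (Theorem 3).

All proofs study runs that may *jump* between configurations that the trees cannot distinguish. For the first two results, we choose attributes that confine the jumps to certain linear subspaces. We then move the jumps far out along generic directions of those subspaces, where no o-minimal test can detect them.

**Related Work** Whether a program has an invariant in a given domain is known as the Monniaux problem [9, 21]. It is undecidable for convex polyhedra and programs over linear arithmetic [22], for linear integer invariants of general integer programs [25], and for unions of polyhedra and unguarded affine programs [9]. For a single linear loop, it is decidable for closed unions of polyhedra [9]. In that setting, o-minimal invariants can be replaced by semialgebraic ones [1], which is the closest analogue of our first result. There, however, polynomials are stronger than linear forms.

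For vector addition systems, Leroux [16] proved that safety always has a Presburger invariant, which in general uses congruences. A recent construction is in [2]. Blondin and Esparza [3] note that such invariants must have at least Ackermannian size in the worst case. We know of no earlier matching upper bound, and of no procedure that decides whether congruences can be avoided. Chini and Furbach [4] study invariants consisting of one half-space. Several separability problems for reachability sets are decidable [5, 11], but a separator need not be inductive.

Our decomposition is that of Mayr, Kosaraju and Lambert [14, 15, 19]. Ranking by cycle spaces, and using Rackoff's argument [23] inside the decomposition, are ideas of Leroux and Schmitz [18]. The potential in Lemma 4 resembles the exclusion functions of [3]. What we add is the treatment of jumps: the attributes that make the decomposition sound for them, the subspaces that contain them, and their generic placement.

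## 2. Background: Programs, Trees and Chains

A *counter program* $P$ has $d\ge1$ counters, a finite set $Q$ of locations, finitely many transitions $(p,\delta,q)\in Q\times\mathbb Z^d\times Q$, and two sets $Init, Bad\subseteq Q\times\mathbb N^d$. These sets are *semilinear*, that is, finite unions of linear sets $\{q\}\times(b+\mathbb Nc_1+\dots+\mathbb Nc_r)$ with $b,c_i\in\mathbb N^d$. Presburger formulas can be converted to this form in elementary time.

A *step* leads from $(p,x)$ to $(q,x+\delta)$ if $x+\delta\ge0$. The program is *safe* if no run leads from $Init$ to $Bad$. An *invariant* is a subset of $Q\times\mathbb N^d$ that contains $Init$, avoids $Bad$ and is closed under steps.

*Ackermannian* means bounded by the Ackermann function of a primitive recursive function of the input size. Hardness refers to primitive recursive reductions [24].

**Trees** An *attribute set* is a finite set $A\subseteq\mathbb Z^d$ that contains the unit vectors; [10] likewise assumes that every variable is an attribute. For $m,N\ge1$, an *$(A,m,N)$-invariant* is an invariant described by a decision tree with three kinds of tests:

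- tests of the location;
- tests $a\cdot x\le c$, for $a\in A$ and integers $|c|\le m$;
- tests of the residues of the counters modulo $N$.

Taking $N=1$ removes the congruences. We compare these trees with a much larger class.

**Definition 1 (Tame set).** *A set $S\subseteq\mathbb R^d$ is* tame *if, for every linear subspace $V$, every $x\in\mathbb R^d$ and every $s\in V$, there is a dense open set $U\subseteq V$ such that each $v\in U$ satisfies*
$$x+Kv\in S\iff x+s+Kv\in S\qquad\text{for all sufficiently large real }K.$$
*An invariant is* $N$-tame *if, on the configurations with any given location and given residues modulo $N$, it agrees with a tame set.*

Tame sets are closed under Boolean operations. So an invariant is $N$-tame if it is described by a tree that tests locations, congruences modulo $N$ and membership in tame sets.

**Lemma 1.** *Every set definable in an o-minimal expansion of the real field is tame.*

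This covers polynomial inequalities and, by Wilkie's theorem [27], inequalities built from polynomials and exponentials.

*Proof of Lemma 1.* We use two facts about definable sets [7, Chapter 4]. The boundary of a subset of $\mathbb R^n$ has dimension less than $n$. Also, $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty $Y$.

Let $n=\dim V$; the case $n=0$ is trivial. Let $D$ be the boundary in $V$ of $\{z\in V: x+z\in S\}$. The set $Y=\{(\varepsilon,\varepsilon z):\varepsilon>0,\ z\in D\}$ has dimension at most $n$. Hence the closed set $Z=\{v:(0,v)\in\overline Y\}$ has dimension less than $n$, and $U=V\setminus Z$ is dense and open.

Suppose that the equivalence in Definition 1 fails for $v$ and arbitrarily large $K$. For each such $K$, the segment from $Kv$ to $s+Kv$ contains a point $z_K\in D$. The points $(1/K,z_K/K)\in Y$ tend to $(0,v)$, so $v\in Z$. □

**Chains** An *$(A,m,N)$-jump* leads from $(q,x)$ to any $(q,y)$ that answers all tests of the three kinds in the same way. We use two consequences repeatedly:

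- If $a\in A$ and $|a\cdot x|<m$, then $a\cdot y=a\cdot x$.
- A jump changes a counter only if that counter exceeds $m$ both before and after.

An *$(A,m,N)$-chain* is a sequence of steps and jumps from $Init$ to $Bad$.

**Lemma 2.** *$P$ has an $(A,m,N)$-invariant if and only if it has no $(A,m,N)$-chain. In time elementary in $P,A,m,N$, one can decide this and construct the tree if it exists.*

*Proof of Lemma 2.* Such an invariant is closed under steps and jumps, so it excludes chains. Conversely, the configurations reachable from $Init$ by steps and jumps form a union of classes of the jump relation. A tree that asks every test describes this union, which is an invariant if there is no chain.

There are at most $|Q|(2m+2)^{|A|}N^d$ classes. Integer programming determines which classes meet $Init$ or $Bad$ and which are joined by a step. □

**Example 1.** *Take one location, the transitions $\pm(1,2)$, the initial vector $(0,0)$, and the bad vectors $(0,y)$ with $y\ge1$. With octagonal attributes and large $n$, one can run to $(n,2n)$, jump to $(n,2n+N)$ and run to $(0,N)$. So no threshold bound and no modulus suffices. The attribute $2x-y$ gives an invariant.* ⌟

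**Example 2.** *Take one counter, the transitions $\pm2$, the initial value $0$ and the bad value $1$. The only invariant is the set of even numbers, which is not $1$-tame. Here a congruence is necessary.* ⌟

## 3. A Decomposition Algorithm in the Presence of Jumps

In this section we sort chains into finitely many families of a regular shape. Each refinement of a family requires certain attributes and a certain threshold bound, which we collect.

We first normalize the two ends of a chain by adding *auxiliary* locations, among them *start* and *end*.

- For each linear set $\{q\}\times(b+\sum\mathbb Nc_i)$ of $Init$, add a location with loops $c_i$. It is entered from *start* with effect $b$ and left to $q$ with effect $0$.
- For each such linear set of $Bad$, add a location with loops $-c_i$. It is entered from $q$ with effect $0$ and left to *end* with effect $-b$.

Jumps are forbidden at auxiliary locations. In this section and the next, chains lead from $(start,0)$ to $(end,0)$. No cycle contains both auxiliary and original locations.

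For $I\subseteq\{1,\dots,d\}$, let $\mathbb Q^I$ be the space of vectors that vanish outside $I$. A vector *matches* $u\in(\mathbb N\cup\{\omega\})^d$ if it agrees with the finite entries of $u$. We set $\omega+z=\omega$.

A *component* is a finite, strongly connected multigraph $G$, possibly a single node without edges, together with a set $I$ of *free* counters. Each node carries a location and values in $\mathbb N$ for the counters outside $I$. Each edge $e$ carries a transition, with effect $\delta_e$, that is consistent with the locations and values at its two ends.

A *circulation* is a rational weighting $\varphi$ of the edges, of any sign, with equal inflow and outflow at each node. Its effect is $\Delta\varphi=\sum_e\varphi(e)\delta_e$. These effects form the *cycle space* $L\subseteq\mathbb Q^I$. As $G$ is strongly connected, $L$ is spanned by the effects of cycles. We identify a walk with its edge counts when applying $\Delta$ or adding circulations.

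**Definition 2 (Scheme).** *A* scheme *is a sequence $\xi=G_1t_1G_2\cdots t_{k-1}G_k$ of components and transitions. The component $G_j$ has free counters $I_j$, cycle space $L_j$, an entry node $p_j$ and an exit node $q_j$. It also has constraints $u_j,w_j\in(\mathbb N\cup\{\omega\})^d$, which agree outside $I_j$ with the values of $p_j$ and $q_j$, respectively. We require that*

1. *$t_j$ leads from the location of $q_j$ to that of $p_{j+1}$, and $u_{j+1}=w_j+\delta_{t_j}$;*
2. *$p_1$ has location* start, *$q_k$ has location* end, *and $u_1=w_k=0$.*

Let $\Omega_j$ be the set of $\omega$-entries of $w_j$, and let $\Omega_0=\emptyset$. Then $\Omega_k=\emptyset$ and $\Omega_{j-1}\cup\Omega_j\subseteq I_j$.

A chain *follows* $\xi$ if it has the form $\rho_1t_1\cdots t_{k-1}\rho_k$, where each segment $\rho_j$ satisfies two conditions. First, its initial vector matches $u_j$ and its final vector matches $w_j$. Second, it traces a walk from $p_j$ to $q_j$ in $G_j$: steps follow edges, jumps stay at a node, and every configuration agrees with its node.

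The *initial schemes* correspond to the paths from *start* to *end* through the strongly connected components of the program. In them all counters are free, and all constraints other than $u_1,w_k$ consist of $\omega$'s. Every chain follows an initial scheme.

The *weight* of $G_j$ is $|I_j|+\dim L_j$. The *rank* of $\xi$ is $(n_{2d},\dots,n_0,\sum_j|\Omega_j|)$, where $n_r$ is the number of components of weight $r$. Ranks are ordered lexicographically.

**Definition 3 (Perfect scheme).** *A scheme is* perfect *if the following hold.*

- **(P1)** *There are circulations $\varphi_j$, positive on all edges of $G_j$, such that for every $j$ the vector $\sum_{l\le j}\Delta\varphi_l$ is positive on $\Omega_j$ and zero elsewhere.*
- **(P2)** *Each $G_j$ has a closed walk $\alpha_j$ at $p_j$ that, run from $u_j$, keeps the counters in $I_j\setminus\Omega_{j-1}$ nonnegative and strictly increases each of them.*
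- **(P3)** *Each $G_j$ has a closed walk $\beta_j$ at $q_j$ that, run backwards from $w_j$, keeps the counters in $I_j\setminus\Omega_j$ nonnegative and strictly increases each of them.*

To handle (P2) and (P3), we show that jumps do not help to make counters large. Consider a component with $\nu$ nodes whose effects have entries of absolute value at most $W$, where $W\ge1$. Given $C\ge1$, define
$$\ell_0=0,\qquad C_r=C+W\ell_{r-1},\qquad \ell_r=\ell_{r-1}+\nu C_r^{\,r},\qquad b=C_d .$$
For a set $X$ of counters, an *$X$-walk* is a sequence of pairs consisting of a node and a vector in $\mathbb N^X$. Each move either follows an edge and adds its effect, or is a *leap*. A leap stays at the node and changes only counters that are at least $b$ before and after.

**Lemma 3.** *Suppose that along an $X$-walk each counter of $X$ is at some time at least $b$. Then from the same initial pair there is an $X$-walk without leaps, of length at most $\ell_{|X|}$, that ends with all counters of $X$ at least $C$.*

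*Proof of Lemma 3.* We use induction on $r=|X|$; the case $r=0$ is trivial. Cut the walk at the first time that some counter $i$ is at least $C_r$. No leap before the cut changes anything, since $C_r\le b$. After removing repeated pairs, the prefix has no leaps and has length at most $\nu C_r^{\,r}$.

The suffix, projected to $X\setminus\{i\}$, satisfies the hypothesis. By induction we can replace it by a walk without leaps of length at most $\ell_{r-1}$. Along that walk, counter $i$ stays at least $C_r-W\ell_{r-1}=C$. □

**Lemma 4.** *In elementary time one can decide whether a scheme $\xi$ is perfect. If it is not, one can compute in elementary time an attribute set $A_\xi$, a number $m_\xi$ and a finite set of schemes of smaller rank with the following property. If $A\supseteq A_\xi$ and $m\ge m_\xi$, every $(A,m,N)$-chain that follows $\xi$ follows one of these schemes.*

*Proof of Lemma 4.* We consider the three conditions in turn.

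*Condition (P1).* Take unknowns $\varphi_j(e)$ for the edges of $G_j$, and $h_j(i)$ for $i\in\Omega_j$. All other entries of $h_0,\dots,h_k$ are zero. The equations are flow conservation at each node and
$$h_{j-1}+\Delta\varphi_j-h_j=0\qquad(1\le j\le k).$$
Call an unknown *null* if it vanishes in every nonnegative solution. Then (P1) fails exactly when there is a null unknown.

Suppose there is one. By Tucker's complementarity theorem [26], some integer combination of the equations has positive coefficients on the null unknowns and zero coefficients on the others. Linear programming finds it. Let $a_j\in\mathbb Z^d$ be the multiplier of the displayed equation, and let $\pi(n)$ be that of "inflow minus outflow" at node $n$. For an edge $e$ of $G_j$ from $n$ to $n'$, and for $i\in\Omega_j$, the coefficients are
$$c(e)=a_j\cdot\delta_e+\pi(n')-\pi(n),\qquad c(j,i)=a_{j+1}(i)-a_j(i).$$

Give a vector $x$ at node $n$ of $G_j$ the potential $\Phi=a_j\cdot x+\pi(n)$. An edge $e$ raises $\Phi$ by $c(e)$. Taking $t_j$ from a vector $y$ that matches $w_j$ changes $\Phi$ by $\sum_{i\in\Omega_j}c(j,i)y(i)$ plus a constant. We make these constants zero by shifting $\pi$ on $G_2,\dots,G_k$ in turn, which leaves each $c(e)$ unchanged. Now no step decreases $\Phi$.

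Let $M=\max_n|\pi(n)|$. Let $A_\xi$ consist of the $a_j$ and the unit vectors, and put $m_\xi=2M+2$. A chain that follows $\xi$ starts at potential $\pi(p_1)$ and ends at potential $\pi(q_k)$. At any node, the conditions $\Phi\ge\pi(p_1)$ and $\Phi\le\pi(q_k)$ are decided by tests on $a_j$ with thresholds within $m_\xi$. Jumps therefore preserve them in both directions. By forward and backward induction, both hold along the whole chain.

It follows that $|a_j\cdot x|\le2M<m$ throughout $\rho_j$, so jumps do not change $\Phi$. Thus $\Phi$ never decreases and rises by at most $2M$ in total. Consequently null edges are used at most $2M$ times in total. Also, if $h_j(i)$ is null, then counter $i$ is at most $2M$ at the end of $\rho_j$.

If some $h_j(i)$ is null, replace $w_j(i)$ by each value in $\{0,\dots,2M\}$ and adjust $u_{j+1}(i)$, discarding choices that make it negative. This lowers the last entry of the rank.

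Otherwise some $G_j$ has a null edge. Let $G'$ be $G_j$ without its null edges. Each edge of $G'$ lies on a cycle of $G'$, because it is in the support of a nonnegative circulation that vanishes on null edges. Replace $G_j$ by each sequence of at most $2M+1$ strongly connected components of $G'$ that are joined by null edges and lead from $p_j$ to $q_j$. The new inner constraints are $\omega$ on $I_j$. Every chain that follows $\xi$ follows one of the resulting schemes.

The effect of a cycle has inner product $\sum_e c(e)$ with $a_j$. This is zero for cycles of $G'$ and positive for a cycle through a null edge. So the new components have smaller cycle spaces, and the rank drops.

*Condition (P2).* Fix $j$ and let $X=I_j\setminus\Omega_{j-1}$. If $X=\emptyset$, the empty walk serves as $\alpha_j$. Otherwise take $C=1+\nu W+\max_{i\in X}u_j(i)$ in Lemma 3.

Suppose that some $X$-walk from $p_j$ and $u_j$ satisfies the hypothesis of Lemma 3. Take the walk given by the lemma and return to $p_j$ along fewer than $\nu$ edges. The result is a walk $\alpha_j$ as in (P2), of length at most $\ell_d+\nu$. Conversely, iterating any $\alpha_j$ gives an $X$-walk that satisfies the hypothesis. So (P2) can be decided by bounded search.

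If it fails for $j$, let $A_\xi$ be the unit vectors and put $m_\xi=b$. The segment $\rho_j$ projects to an $X$-walk, so some counter $i\in X$ stays below $b$ throughout $\rho_j$. Jumps in $\rho_j$ do not change this counter.

For each $i\in X$, form the product of $G_j$ with the values $0,\dots,b-1$ of counter $i$, which is no longer free. Replace $G_j$ by each path through the strongly connected components of this product that leads from $(p_j,u_j(i))$ to a node $(q_j,z)$ with $w_j(i)\in\{z,\omega\}$. The inner constraints are $\omega$ on $I_j\setminus\{i\}$. Set $w_j(i)=z$ and adjust $u_{j+1}(i)$ as before. Again every chain is covered. The new components have fewer free counters, and their cycle spaces lie in $L_j$. So the rank drops.

*Condition (P3)* is (P2) for the reversed scheme, and the reverse of a jump is a jump. All the constructions take elementary time. □

## 4. Choosing Attributes for Perfect Schemes

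A chain that follows a perfect scheme need not come from a real run, as Example 2 shows. We choose attributes so that any such chain nevertheless rules out all tame invariants.

Put $F_0=B_{k+1}=\{0\}$ and define
$$F_j=(F_{j-1}\cap\mathbb Q^{\Omega_{j-1}})+L_j,\qquad B_j=(B_{j+1}\cap\mathbb Q^{\Omega_j})+L_j,\qquad V_j=F_j\cap B_j .$$
These are subspaces of $\mathbb Q^{I_j}$. Intuitively, $F_j$ contains the displacements that the first $j$ components can create, and $B_j$ those that the components from $j$ on can remove. Precisely, $v\in F_j$ if and only if there are circulations $\theta_1,\dots,\theta_j$ on $G_1,\dots,G_j$ with
$$\sum_{l\le j}\Delta\theta_l=v\qquad\text{and}\qquad\sum_{l\le i}\Delta\theta_l\in\mathbb Q^{\Omega_i}\quad\text{for all }i<j.\tag{1}$$
The space $B_j$ has the mirror-image description.

Choose a basis of each lattice $V_j\cap\mathbb Z^d$, and solve (1) for each basis vector. Let $N_\xi\ge1$ be a common denominator of these solutions. Then (1) has an *integer* solution for every $v\in N_\xi(V_j\cap\mathbb Z^d)$.

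**Lemma 5.** *For a perfect scheme $\xi$ one can compute in elementary time $A_\xi$ and $m_\xi$ with the following property. If $A\supseteq A_\xi$ and $m\ge m_\xi$, then in every $(A,m,N)$-chain that follows $\xi$, each jump of $\rho_j$ has its displacement in $V_j$.*

*Proof of Lemma 5.* We assign a vector $f_n$ to each node, one component after another. Put $f_{p_1}=0$. For a node $n$ of $G_j$, let $f_n$ be $f_{p_j}$ plus the effect of a fixed path from $p_j$ to $n$, the empty path if $n=p_j$. Choose a point of $f_{q_j}+F_j$ that matches $w_j$, or any point if there is none, and add $\delta_{t_j}$ to obtain $f_{p_{j+1}}$.

Put into $A_\xi$ an integer basis of each orthogonal complement $F_j^\perp$. Take $m_\xi>|a\cdot f_n|$ for all these basis vectors $a$ and all nodes $n$.

We claim that a chain at node $n$ of $G_j$ has its vector $x$ in $f_n+F_j$. This holds initially, and each kind of move preserves it:

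- An edge does, because two walks from $p_j$ to the same node have effects that differ by an element of $L_j$.
- The transition $t_j$ does, because two points of $f_{q_j}+F_j$ that match $w_j$ differ by an element of $F_j\cap\mathbb Q^{\Omega_j}\subseteq F_{j+1}$.
- A jump does, because each basis vector $a$ of $F_j^\perp$ has $|a\cdot x|=|a\cdot f_n|<m$, so the jump leaves $a\cdot x$ unchanged.

In particular, the jumps of $\rho_j$ have displacements in $F_j$. We enlarge $A_\xi$ and $m_\xi$ by the same construction for the reversed scheme, which puts the displacements in $B_j$ as well. □

The next lemma is the central one. It includes the value $N=0$, with $\gcd(0,N_\xi)=N_\xi$.

**Lemma 6.** *Let $\xi$ be perfect, let $N\ge0$, and let $g\ge1$ be a multiple of $\gcd(N,N_\xi)$. Suppose that an $(A,m,g)$-chain follows $\xi$, where $A\supseteq A_\xi$ and $m\ge m_\xi$. If $N=0$, then $P$ is unsafe. If $N\ge1$, then $P$ has no $N$-tame invariant.*

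*Proof of Lemma 6.* Let the segment $\rho_j$ lead from $x_j$ to $y_j$ along the walk $\psi_j$, and let $s_j$ be the sum of its jump displacements. Then $y_j=x_j+\Delta\psi_j+s_j$. By Lemma 5, $s_j\in g(V_j\cap\mathbb Z^d)$.

*Step 1: absorbing multiples of $N_\xi$.* Write $g=\lambda N+\lambda'N_\xi$ with integers $\lambda,\lambda'$. Split $s_j=s_j'+s_j''$, where $s_j'=(\lambda N/g)s_j$. Then
$$s_j'\in N(V_j\cap\mathbb Z^d),\qquad s_j''\in N_\xi(V_j\cap\mathbb Z^d).$$
Take an integer solution of (1) for each $s_j''$. Let $\theta_l$ be the sum of all the circulations that these solutions place on $G_l$, and put $z_j=\sum_{l\le j}(\Delta\theta_l-s_l'')$, with $z_0=0$.

The solution for $s_i''$, together with the term $-s_i''$ when it is present, contributes zero to $z_j$ if $i\le j$. It contributes an element of $\mathbb Q^{\Omega_j}$ if $i>j$. So $z_j$ is an integer vector supported in $\Omega_j$.

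Put $\hat x_j=x_j+z_{j-1}$ and $\hat y_j=y_j+z_j$. These vectors match $u_j$ and $w_j$, although their other entries may be negative. They satisfy
$$\hat y_j=\hat x_j+\Delta\psi_j+\Delta\theta_j+s_j',\qquad \hat x_{j+1}=\hat y_j+\delta_{t_j}.\tag{2}$$

*Step 2: an open set of directions.* For a tuple $(\gamma_j,\gamma_j')_{j\le k}$, with two circulations on each $G_j$, put $h_0=0$ and
$$v_j=h_{j-1}+\Delta\gamma_j,\qquad h_j=v_j+\Delta\gamma_j' .$$
Let $\Gamma$ be the linear space of tuples for which every $h_j$ is supported in $\Omega_j$.

The linear map $v_j$ sends $\Gamma$ *onto* $V_j$. Indeed, its values lie in $F_j$ and in $B_j$ by (1) and its mirror image. Conversely, let $v\in V_j$. Then (1) supplies $\gamma_1,\dots,\gamma_j$, and the mirror image supplies $\gamma_j',\dots,\gamma_k'$. Set the remaining circulations to zero.

Let $\Gamma_{\mathbb R}$ be the real span of $\Gamma$. Let $O\subseteq\Gamma_{\mathbb R}$ be the open set defined by the following conditions, for all $j$:

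- $\gamma_j-\alpha_j$ and $\gamma_j'-\beta_j$ are positive on all edges;
- $h_j$ is positive on $\Omega_j$;
- $h_{j-1}+\Delta\alpha_j$, $\ v_j$ and $h_j-\Delta\beta_j$ are positive on $I_j$.

The set $O$ is not empty. Scale the circulations $\varphi_j$ of (P1) by a large common factor, and put
$$\gamma_j=\alpha_j+\tfrac12(\varphi_j-\alpha_j-\beta_j),\qquad\gamma_j'=\beta_j+\tfrac12(\varphi_j-\alpha_j-\beta_j).$$
The first two conditions hold by (P1). The vector $h_{j-1}+\Delta\alpha_j$ is positive on $\Omega_{j-1}$ by the scaling, and on the rest of $I_j$ by (P2). Likewise $h_j-\Delta\beta_j$ is positive on $I_j$, by (P3). Finally, $v_j$ is the average of these two vectors.

*Step 3: runs from a rational point of $O$.* Fix such a point, and let $D$ be a common denominator of its entries. By Euler's theorem, a positive integer circulation on $G_j$ is the edge count of a closed walk at $p_j$. Choose closed walks $\zeta_j,\zeta_j',\eta_j$ at $p_j$ with edge counts
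$$D(\gamma_j-\alpha_j),\qquad D(\gamma_j'-\beta_j),\qquad ED(\gamma_j'-\beta_j)+\theta_j ,$$
where the integer $E$ is large enough to make the last one positive. For a large multiple $K$ of $D$, start at $\hat x_j+Kh_{j-1}$ and perform
$$\alpha_j^{K}\ \ \zeta_j^{K/D}\ \ [\text{add }s_j']\ \ (\zeta_j')^{K/D-E}\ \ \eta_j\ \ \psi_j\ \ \beta_j^{K}.$$
By (2), this ends at $\hat y_j+Kh_j$, from which $t_j$ leads to the start of the next segment. The whole sequence leads from $(start,0)$ to $(end,0)$.

We check that all counters stay nonnegative when $K$ is large. Below, "bounded" means bounded independently of $K$.

- Counters outside $I_j$ have the values of the current node.
- During $\alpha_j^K$, the counters in $I_j\setminus\Omega_{j-1}$ are nonnegative by (P2). Those in $\Omega_{j-1}$ stay within bounded distance of $K$ times the segment from $h_{j-1}$ to $h_{j-1}+\Delta\alpha_j$. Both ends of that segment are positive on $\Omega_{j-1}$.
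- During $\beta_j^K$, the same argument applies backwards, using (P3).
- In between, the vector stays within bounded distance of $K$ times the polygonal line through $h_{j-1}+\Delta\alpha_j$, $v_j$ and $h_j-\Delta\beta_j$. This line is positive on $I_j$.

We obtain a run, except that in each $G_j$ it is displaced once, at node $p_j$,
$$\text{from}\quad \hat x_j+Kv_j\quad\text{to}\quad \hat x_j+s_j'+Kv_j.\tag{3}$$
If $N=0$, all $s_j'$ vanish, so the run is real and $P$ is unsafe.

*Step 4: a generic point of $O$.* Let $N\ge1$, and suppose that $Inv$ is an $N$-tame invariant. Components made of auxiliary locations have $s_j'=0$. For each other component, let $S_j$ be the tame set that describes $Inv$ at the location of $p_j$ and the residues of $\hat x_j$. Apply Definition 1 to $S_j$, the real span of $V_j$, $\hat x_j$ and $s_j'$. This gives a dense open set $U_j$, which does not depend on a point of $O$.

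A linear surjection is continuous and open. So the preimage of $U_j$ under $v_j$ is dense and open in $\Gamma_{\mathbb R}$. Hence $O$ contains a rational point with $v_j\in U_j$ for all these $j$ at once.

Apply Step 3 to this point, with $K$ a large multiple of $ND$. Both vectors in (3) are congruent to $\hat x_j$ modulo $N$, and either both or neither lie in $S_j$. So the displacements preserve membership in $Inv$, as do the steps between original locations. The first configuration at an original location is in $Init$ and the last is in $Bad$. This is a contradiction. □

Algorithm 1 combines the two sections.

> **Algorithm 1: Computing the attributes**
>
> **input:** a counter program $P$
>
> 1. Let $A^*$ be the unit vectors, and set $m^*=N^*=1$. Put the initial schemes in a worklist.
> 2. While the worklist is not empty, remove a scheme $\xi$ and do the following.
>    - If $\xi$ is not perfect, apply Lemma 4 and add the new schemes to the worklist.
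>    - If $\xi$ is perfect, apply Lemma 5 and set $N^*\leftarrow\operatorname{lcm}(N^*,N_\xi)$.
>    - In both cases, set $A^*\leftarrow A^*\cup A_\xi$ and $m^*\leftarrow\max(m^*,m_\xi)$.
> 3. Return $A^*,m^*,N^*$.

**Theorem 1.** *On a counter program $P$, Algorithm 1 runs in Ackermannian time, and in primitive recursive time for each fixed $d$. Its output has the following properties.*

*(a) For every $N\ge1$, $P$ has an $N$-tame invariant if and only if it has an $(A^*,m^*,\gcd(N,N^*))$-invariant.*

*(b) $P$ is safe if and only if it has an $(A^*,m^*,N^*)$-invariant.*

*Proof of Theorem 1.* The schemes form a finitely branching forest. Along each branch, the ranks decrease lexicographically in $\mathbb N^{2d+2}$, so the forest is finite.

By Lemma 4, there is one elementary function $f$ such that schemes at depth $i$ have size and rank entries at most $f^{i+1}(|P|)$. The length function theorem for such controlled descending sequences [8] bounds the depth, exactly as in [18, Section 5]. The bound is primitive recursive for fixed $d$ and Ackermannian in general. The branching and the work per scheme are elementary in the size of the scheme, which gives the time bounds.

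The "if" directions are immediate, since half-spaces are tame. For the converses, let $N\ge0$ and $g=\gcd(N,N^*)$, and suppose that there is no $(A^*,m^*,g)$-invariant. By Lemma 2 there is an $(A^*,m^*,g)$-chain. It follows an initial scheme, and by repeated use of Lemma 4 it follows a perfect scheme $\xi$ of the forest. Since $\gcd(N,N_\xi)$ divides $g$, Lemma 6 applies. It gives (a) for $N\ge1$ and (b) for $N=0$. □

Taking $N=1$ and using Lemmas 1 and 2 gives the following.

**Corollary 1.** *For a counter program, the following statements are equivalent, and can be decided in Ackermannian time.*

1. *Some invariant is given, at each location, by a Boolean combination of sets definable in o-minimal expansions of the real field.*
2. *Some invariant is given by a decision tree over polynomial attributes and the location.*
3. *Some invariant is given by a decision tree over linear attributes and the location.*
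4. *There is an $(A^*,m^*,1)$-invariant.*

By [10, Theorem 2], the convergent learner succeeds with $A^*$ whenever it succeeds with any polynomial attributes, the location tests being available in both cases. If it also receives the residues modulo $N^*$, it succeeds on every safe counter program. Moreover, Theorem 1(b) and Lemma 2 construct a Presburger invariant of Ackermannian size for every safe counter program, and of primitive recursive size when $d$ is fixed.

## 5. Deciding Convergence for Given Attributes

We now fix $A$ and $N$, and ask whether an $(A,m,N)$-invariant exists for some $m$. Theorem 1 does not decide this, because the given attributes may be weaker than $A^*$. We show instead that boundedly many jumps suffice to refute any threshold bound. We work with the original program, without auxiliary locations.

The *sign vector* of $v$ lists the signs of $a\cdot v$ for $a\in A$. Let $\Sigma$ be the set of sign vectors of elements of $\mathbb N^d$, and choose a representative $v_\sigma\in\mathbb N^d$ for each $\sigma\in\Sigma$.

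As usual for hyperplane arrangements, $\sigma\circ\tau$ denotes the vector that agrees with $\sigma$ where $\sigma$ is nonzero, and with $\tau$ elsewhere. It is the sign vector of $Kv_\sigma+v_\tau$ for large $K$, so $\Sigma$ is closed under $\circ$.

A *jump of level $m$ and type $\sigma\in\Sigma$* leads from $(q,x)$ to $(q,y)$, where $x\equiv y\pmod N$ and, for each $a\in A$:

- if $\sigma_a=0$, then $a\cdot x=a\cdot y$;
- if $\sigma_a\ne0$, then $a\cdot x$ and $a\cdot y$ both have sign $\sigma_a$ and absolute value greater than $m$.

Every such jump is an $(A,m,N)$-jump. The converse holds up to a change of scale.

**Lemma 7.** *There is an integer $\kappa\ge1$, depending only on $A$, such that every $(A,\kappa(m+1),N)$-jump is a jump of level $m$ and some type.*

*Proof of Lemma 7.* Cover $\mathbb R_{\ge0}^d$ by finitely many rational polyhedral cones, on each of which every attribute is nonnegative throughout or nonpositive throughout. Each cone has a finite generating set $H\subseteq\mathbb N^d$. Take $\kappa\ge1$ with $\kappa\ge\sum_{h\in H}|a\cdot h|$ for all these sets $H$ and all $a\in A$.

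Given a jump from $x$ to $y$, write $x=\sum_{h\in H}\lambda_hh$ in one of the cones, with real $\lambda_h\ge0$. Let $\sigma$ be the sign vector of the sum of those $h$ with $\lambda_h\ge m+1$. For a fixed $a$, no two of the numbers $a\cdot h$ have opposite signs.

If $\sigma_a=0$, then $\lambda_h<m+1$ whenever $a\cdot h\ne0$. So $|a\cdot x|<\kappa(m+1)$, and therefore $a\cdot y=a\cdot x$. If $\sigma_a\ne0$, then $a\cdot x$ has sign $\sigma_a$ and absolute value at least $m+1$. The jump preserves this property. □

Put $R_{-1}=0$ and $R_r=|\Sigma|(R_{r-1}+2)$. These numbers do not depend on $m$.

**Lemma 8.** *Let $-1\le r\le|A|$. Suppose that two configurations are joined by steps and by jumps of level $m$ whose types have at least $|A|-r$ nonzero entries. Then they are joined by steps and at most $R_r$ jumps of level $m$.*

*Proof of Lemma 8.* We use induction on $r$. For $r=-1$ there are no jumps. Otherwise let the first jump, from $x$ to $y$, have type $\sigma$. Let the last jump of type $\sigma$ lead from $x'$ to $y'$. If they are the same jump, we keep it. If not, let $\rho$ be the part of the sequence from $y$ to $x'$.

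Delete from $\rho$ every jump whose type has its support inside the support of $\sigma$. Then translate each configuration of $\rho$ by $Kv_\sigma-z$. Here $z$ is the total displacement of the jumps deleted before that configuration, and $K$ is a large multiple of $N$.

The vectors $z$ do not depend on $K$. They vanish modulo $N$, and $a\cdot z=0$ whenever $\sigma_a=0$. So the translation leaves the residues unchanged, and also the attributes with $\sigma_a=0$. For large $K$, it gives every other attribute sign $\sigma_a$ and absolute value greater than $m$.

The counters are attributes, so they remain nonnegative, and steps remain steps. A surviving jump of type $\tau$ becomes a jump of type $\sigma\circ\tau$, which has more nonzero entries than $\sigma$. Moreover, there are jumps of type $\sigma$ from $x$ to the translate of $y$, and from the translate of $x'$ to $y'$.

By induction, the translated part can be replaced by one with at most $R_{r-1}$ jumps. We thus reach $y'$ with at most $R_{r-1}+2$ jumps. The rest of the sequence has no jump of type $\sigma$, and we treat it in the same way. This happens at most $|\Sigma|$ times. □

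**Theorem 2.** *Given a counter program, an attribute set $A$ and a modulus $N\ge1$, one can decide in Ackermannian time whether an $(A,m,N)$-invariant exists for some $m$.*

*Proof of Theorem 2.* Let $R=R_{|A|}$. Let $\mathcal M$ be the set of $m$ for which $Init$ is joined to $Bad$ by steps and at most $R$ jumps of level $m$. This set is downward closed. By Lemmas 2, 7 and 8, no threshold bound admits an invariant if and only if $\mathcal M$ is infinite.

We build a labelled vector addition system with states that accepts $\{\mathtt c^m:m\in\mathcal M\}$, with acceptance by a final location and zero counters.

1. It emits $\mathtt c^m$ while counting up to $m$.
2. It simulates $R+1$ runs of $P$ on separate counters. For each run it guesses the initial configuration and keeps a copy of it.
3. It checks that the first run starts in $Init$, that the last ends in $Bad$, and that consecutive runs are joined by jumps of level $m$. The jump of the all-zero type is the identity, so fewer than $R$ jumps are also allowed.

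The last check is a Presburger condition on the counters and the finitely many stored locations. It is carried out by subtracting the base and periods of one of its linear sets. The whole construction is elementary.

The set $\mathcal M$ is infinite exactly when $\mathtt c^*$ is included in the downward closure of the accepted language. Inclusion between downward closures of such languages is decidable in Ackermannian time [12], [18, Section 6]. □

## 6. Lower Bounds and Limits

**Theorem 3.** *The problems of Corollary 1 and Theorem 2 are Ackermann-complete. The second remains so when $N=1$ and the attributes are the counters alone, or the counters and the octagonal terms.*

*Proof of Theorem 3.* Only hardness remains. We use three known results.

- Reachability in vector addition systems with states is Ackermann-hard [6, 17], and hence so is its complement.
- If the target of an instance of size $n$ is reachable, it is reachable by a run of length at most $\mathrm{Ack}(r(n))$, for a fixed primitive recursive $r$ [18, Section 5].
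- For each $e$, one can construct in primitive recursive time a system with finitely many reachable configurations that can finish with at least $\mathrm{Ack}(e)$ in a designated counter [20].

Given a reachability instance, first run the last system for $e=r(n)$. Then run the instance from its source, decrementing the designated counter at every step. Let $Bad$ be the target, with arbitrary values in the additional counters.

This program is safe exactly when the target is unreachable. It has finitely many reachable configurations. So if it is safe, its reachable set is an invariant described by a tree over the counters and the location. If it is unsafe, it has no invariant at all. □

In particular, no primitive recursive function bounds the size of suitable $A^*$ and $m^*$ for all programs. Otherwise Lemma 2, applied to all candidates within the bound, would decide the problem of Corollary 1 in primitive recursive time.

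The restriction to constant updates cannot be dropped from Theorem 1.

**Example 3.** *On $\mathbb N^2$, allow the update $(x,y)\mapsto(x+1,\,y+2x+1)$ and its inverse. Start at $(0,0)$, and let the vectors $(0,y)$ with $y\ge1$ be bad. Then $y=x^2$ is an invariant. For any $A,m,N$ and large $n$, however, there is a jump from $(n,n^2)$ to $(n,n^2+N)$, from which $(0,N)$ is reachable. So no tree over linear attributes and congruences is an invariant.* ⌟

## 7. Conclusions

For vector addition systems with states and semilinear specifications, one can determine why the convergent decision-tree learner has not finished on a safe program. Either a larger threshold will do, or further linear attributes will do, or congruences are needed. The three cases can be told apart effectively, and the missing attributes and modulus can be computed. Polynomial and o-minimal tests never enlarge the set of such programs that have an invariant.

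These results concern existence. They leave open whether non-linear attributes can make trees much smaller, and whether the existence of a single convex polyhedral invariant is decidable for these programs. Algorithm 1 inspects the program and has Ackermannian worst-case cost, and we have not implemented it. It would be interesting to know whether a learner can find the attributes of Lemmas 4 and 5 from its implication counterexamples alone.

## References

[1] S. Almagor, D. Chistikov, J. Ouaknine, and J. Worrell. O-minimal invariants for discrete-time dynamical systems. *ACM Trans. Comput. Log.*, 23(2), 2022.

[2] C. Bizière, J. Leroux, and G. Sutre. A forward-only construction of semilinear inductive invariants for VAS. arXiv:2606.27166, 2026.

[3] M. Blondin and J. Esparza. Separators in continuous Petri nets. *Log. Methods Comput. Sci.*, 20(1), 2024.

[4] P. Chini and F. Furbach. Petri net invariant synthesis. arXiv:2105.03096, 2021.

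[5] L. Clemente, W. Czerwiński, S. Lasota, and C. Paperman. Separability of reachability sets of vector addition systems. In *STACS*, 2017.

[6] W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. In *FOCS*, 2021.

[7] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[8] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. In *LICS*, 2011.

[9] N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, and J. Worrell. On the Monniaux problem in abstract interpretation. In *SAS*, 2019.

[10] P. Garg, D. Neider, P. Madhusudan, and D. Roth. Learning invariants using decision trees and implication counterexamples. In *POPL*, 2016.

[11] R. Guttenberg, W. Czerwiński, and S. Lasota. Reachability and related problems in vector addition systems with nested zero tests. In *LICS*, 2025.

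[12] P. Habermehl, R. Meyer, and H. Wimmel. The downward-closure of Petri net languages. In *ICALP*, 2010.

[13] J. Hopcroft and J.-J. Pansiot. On the reachability problem for 5-dimensional vector addition systems. *Theor. Comput. Sci.*, 8, 1979.

[14] S. R. Kosaraju. Decidability of reachability in vector addition systems. In *STOC*, 1982.

[15] J.-L. Lambert. A structure to decide reachability in Petri nets. *Theor. Comput. Sci.*, 99, 1992.

[16] J. Leroux. The general vector addition system reachability problem by Presburger inductive invariants. *Log. Methods Comput. Sci.*, 6(3), 2010.

[17] J. Leroux. The reachability problem for Petri nets is not primitive recursive. In *FOCS*, 2021.

[18] J. Leroux and S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. In *LICS*, 2019. arXiv:1903.08575.

[19] E. W. Mayr. An algorithm for the general Petri net reachability problem. In *STOC*, 1981.

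[20] E. W. Mayr and A. R. Meyer. The complexity of the finite containment problem for Petri nets. *J. ACM*, 28(3), 1981.

[21] D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica*, 56, 2019.

[22] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

[23] C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.*, 6, 1978.

[24] S. Schmitz. Complexity hierarchies beyond elementary. *ACM Trans. Comput. Theory*, 8(1), 2016.

[25] S. Shoham. Undecidability of inferring linear integer invariants. arXiv:1812.01069, 2018.

[26] A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

[27] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.
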